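# Optimal convergence radii for a superquadratic method for solving generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the optimal convergence radius and the optimal one-step error bound of the second-order Taylor method for generalized equations in Banach spaces. The hypotheses are Aubin continuity on sufficiently large neighborhoods and prescribed concave moduli of continuity for the second derivative, and optimality refers to the worst case. When the Aubin and Hölder conditions hold globally, we show that no rule which selects the iterates without knowing the solution attains this radius. In the globally Lipschitz case we compute the exact radii of the best such rule and of the shortest-step rule.

*Keywords and phrases.* Generalized equations, superquadratic convergence, optimal radius of convergence, Aubin continuity, selection rule.

*2020 Mathematics Subject Classification.* Primary: 65J15, 65K15. Secondary: 47H04, 49J53.

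## 1. Introduction

Let $X$ and $Y$ be real Banach spaces. We study the approximation of a solution $x^*$ of the generalized equation

$$0\in F(x)+G(x),\tag{1.1}$$

in which $F$ is twice continuously Fréchet differentiable and $G\colon X\rightrightarrows Y$ has closed graph. Write

$$P_u(x)=F(u)+\nabla F(u)(x-u)+\tfrac12\nabla^2F(u)(x-u)^2 .$$

The method under consideration is

$$x_{n+1}\in S(x_n),\qquad S(u)=\{x\in X: 0\in P_u(x)+G(x)\}.\tag{1.2}$$

It was proposed in [7] as an acceleration of the Newton method studied by Dontchev [5]. Suppose that $(P_{x^*}+G)^{-1}$ is $M$-pseudo-Lipschitz and that $\nabla^2F$ is $\alpha$-Hölder with a constant $K$ which dominates a multiple of $\sup\|\nabla^2F\|$. Geoffroy and Piétrus [8] proved that, for $c>c_0=MK/((1+\alpha)(2+\alpha))$, each $x_0$ close to $x^*$ starts a sequence (1.2) with

$$\|x_{n+1}-x^*\|\le c\|x_n-x^*\|^{2+\alpha}.\tag{1.3}$$

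Argyros [1] enlarged the ball of starting points with the help of the center-Hölder constant $K_0\le K$. General moduli and center conditions for this and a related method appear in [2], [3]. More recently, Roubal and Valdman [11] obtained the order $2+\alpha$ for a Halley-type variant. These results give sufficient conditions. Optimal radii are known for Newton's method, both for equations [13] and for strongly regular generalized equations [6], but we know of none for (1.2).

Our first result gives the largest ball in which a convergent sequence (1.2) is guaranteed, together with the best bound for the error after one step. The neighborhoods in the hypotheses must be large enough, in the sense of (3.1) below. The result contains the main theorem of [1], including its radius. It needs no relation between $K$ and $\sup\|\nabla^2F\|$. It also replaces $c_0$ by the optimal constant, which is strictly smaller whenever $K_0<K$.

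Such a theorem only asserts that a good sequence exists: the set $S(x_n)$ may have many points, and the proof uses $x^*$ to pick one. Our second result measures the loss when $x^*$ is unknown. Assume that the hypotheses hold globally with $K_0=K$, and accept convergence to any solution. For every $\alpha\in(0,1]$, no selection rule attains the optimal radius, while shortest steps attain at least a third of it. For $\alpha=1$ we obtain the exact radii:

| Choice of the iterates | Optimal radius times $\sqrt{MK}$ |
|---|---|
| with knowledge of $x^*$ | $\sqrt{4\sqrt3-6}\approx0.963$ |
| best rule that does not know $x^*$ | $2\sqrt{\sqrt3\cos(5\pi/18)-1}\approx0.673$ |
| shortest step | $\approx0.570$, defined by (4.3) |

For $\alpha<1$ we do not determine the last two radii exactly.

Section 2 contains a coincidence lemma and the hypotheses. Section 3 establishes the optimal radius and error bound, and Section 4 treats selection rules.

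## 2. Preliminaries

We denote by $U(x,r)$ the closed ball with center $x$ and radius $r$, which is the whole space if $r=\infty$. The distance to the empty set is $\infty$.

**Definition 2.1.** Let $Q\colon X\rightrightarrows Y$, $0\in Q(x^*)$, $M>0$ and $a,b\in(0,\infty]$. We call $Q^{-1}$ *$M$-pseudo-Lipschitz (Aubin continuous) around $(0,x^*)$ with radii $a,b$* if

$$\operatorname{dist}(x,Q^{-1}(y'))\le M\|y-y'\|\tag{2.1}$$

whenever $y,y'\in U(0,b)$ and $x\in Q^{-1}(y)\cap U(x^*,a)$. If $a=b=\infty$, we call it *$M$-Lipschitz*.

In place of the contraction lemma used in [1], we use Kantorovich's majorant principle for coincidence points, as developed in [4], [14]. We prove the local form that we need.

**Lemma 2.2.** *Let $Q$ have closed graph and satisfy (2.1), let $q\in Q(p)$, and let $Z\colon X\to Y$ be of class $C^1$. Let $\Phi$ be a polynomial of degree at most two with nonnegative coefficients such that*

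$$M\|Z(p)-q\|\le\Phi(0),\qquad M\|\nabla Z(x)\|\le\Phi'(\|x-p\|)\quad(x\in X).$$

*Suppose that some $\tau>0$ satisfies*

$$\Phi(\tau)<\tau,\qquad\|p-x^*\|+\tau\le a,\qquad M\|q\|+\tau\le Mb.\tag{2.2}$$

*Then the distance from $p$ to $\{x:Z(x)\in Q(x)\}$ is at most the least nonnegative fixed point $s$ of $\Phi$.*

*Proof.* We have $s<\tau$, and by convexity (2.2) holds for every number in $(s,\tau]$. So it suffices to find $x\in U(p,\tau)$ with $Z(x)\in Q(x)$.

Take $\lambda>1$ with $\lambda\Phi(\tau)\le\tau$, and set $s_0=0$, $s_{j+1}=\lambda\Phi(s_j)$. This sequence is nondecreasing and bounded by $\tau$. Starting from $p_0=p$ and $q_0=q$, we construct $q_{j+1}=Z(p_j)$ and $p_{j+1}\in Q^{-1}(q_{j+1})$ with

$$\|p_{j+1}-p_j\|\le\lambda M\|q_{j+1}-q_j\|\le s_{j+1}-s_j.\tag{2.3}$$

For $j=0$ the second inequality is a hypothesis. If $j\ge1$ and (2.3) holds for smaller indices, it follows from

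$$M\|Z(p_j)-Z(p_{j-1})\|\le\int_0^1\Phi'\big(s_{j-1}+t(s_j-s_{j-1})\big)(s_j-s_{j-1})\,dt=\Phi(s_j)-\Phi(s_{j-1}).$$

By (2.2), $p_j\in U(x^*,a)$ and $q_j,q_{j+1}\in U(0,b)$. Hence (2.1) provides $p_{j+1}$; if $q_{j+1}=q_j$ we take $p_{j+1}=p_j$.

By (2.3), $p_j$ converges to some $x\in U(p,\tau)$, and $q_j\to Z(x)$. The graph of $Q$ is closed, so $Z(x)\in Q(x)$. ∎

By a *modulus* we mean a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$. Given a solution $x^*$ of (1.1) and moduli $\omega_0\le\omega$, our hypotheses are:

**(H1)** $F$ is of class $C^2$ on an open set $V\ni x^*$, and $G$ has closed graph;

**(H2)** $Q=P_{x^*}+G$ satisfies (2.1);

**(H3)** $\|\nabla^2F(x)-\nabla^2F(x^*)\|\le\omega_0(\|x-x^*\|)$ for $x\in V$;

**(H4)** $\|\nabla^2F(x)-\nabla^2F(y)\|\le\omega(\|x-y\|)$ for $x,y\in V$.

We also allow $\omega\equiv\infty$, which means that (H4) is omitted.

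For $r\ge0$ put

$$w(r,t)=\min\{\omega((1-t)r),\ \omega_0(r)+\omega_0(tr)\}\qquad(0\le t\le1),$$

$$A(r)=Mr^2\int_0^1t\,w(r,t)\,dt,\qquad B(r)=Mr\int_0^1w(r,t)\,dt,\qquad C(r)=M\omega_0(r),$$

$$\Phi_r(s)=A(r)+B(r)s+\tfrac12C(r)s^2,$$

and define

$$R=\sup\{r>0:\ \Phi_r(s)<s\text{ for some }s\in(0,r]\}.\tag{2.4}$$

We have $0<R<\infty$, because $\Phi_r(r)/r\to0$ as $r\to0$ and $B(r)\to\infty$ as $r\to\infty$. Monotonicity of the moduli gives

$$\Phi_{\theta r}(\theta s)\le\theta^2\Phi_r(s)\qquad(0\le\theta\le1,\ s\ge0).\tag{2.5}$$

Hence every $r\in(0,R)$ belongs to the set in (2.4). For such $r$, the polynomial $\Phi_r$ has two distinct positive fixed points. The smaller one is

$$\varphi(r)=\frac{2A(r)}{1-B(r)+\sqrt{(1-B(r))^2-2A(r)C(r)}}<r.\tag{2.6}$$

We set $\varphi(0)=0$. By (2.5), $\varphi(\theta r)\le\theta\varphi(r)$ for $0\le\theta\le1$.

**Remark 2.3.** The hypotheses in [1] are (H1)–(H4) with $\omega_0(t)=K_0t^\alpha$ and $\omega(t)=Kt^\alpha$, together with

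$$K\ge5(1+\alpha)(2+\alpha)\overline L,\qquad\overline L=\tfrac12(L_0+L),\tag{2.7}$$

where $\|\nabla^2F(x^*)\|\le L_0$ and $\|\nabla^2F\|\le L$ on $V$. Condition (2.7) may force $K$ far above the true Hölder constant. We do not assume it.

## 3. Local convergence analysis of method (1.2)

By a *scalar equation* we mean a problem satisfying (H1)–(H4) with $X=Y=V=\mathbb R$, $G\equiv\{0\}$, $x^*=0$ and $a=b=\infty$. Our main result is the following.

**Theorem 3.1.** (a) *Assume* (H1)–(H4), *and let $0<\delta<R$ satisfy*

$$U(x^*,\delta)\subset V,\qquad\varphi(\delta)<\min\{a,Mb\}.\tag{3.1}$$

*Then*

$$\operatorname{dist}(x^*,S(u))\le\varphi(\|u-x^*\|)\qquad\text{for all }u\in U(x^*,\delta).\tag{3.2}$$

*If $1<\lambda<\delta/\varphi(\delta)$, every $x_0\in U(x^*,\delta)$ starts a sequence (1.2) that remains in $U(x^*,\delta)$, converges to $x^*$, and satisfies*

$$\|x_{n+1}-x^*\|\le\lambda\,\varphi(\|x_n-x^*\|)\qquad(n\ge0).\tag{3.3}$$

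*If $\dim X<\infty$, one may take $\lambda=1$.*

(b) *Let $\omega$ be finite. For each $r\in(0,R)$ there is a scalar equation for which (3.2) is an equality at $u=r$.*

(c) *Let $\omega$ be finite. For each $\delta>R$ there are a scalar equation and a point $x_0\in U(x^*,\delta)$ with $S(x_0)\cap U(x^*,\delta)=\emptyset$.*

For the proof we put $Z_u=P_{x^*}-P_u$, as in [1], [8]. Then $x\in S(u)$ if and only if $Z_u(x)\in Q(x)$. We represent $Z_u$ exactly, using $F$ only on the segment from $x^*$ to $u$.

**Proposition 3.2.** *Assume* (H1), (H3) *and* (H4). *Let $r=\|u-x^*\|$ and $U(x^*,r)\subset V$. Put $\zeta=u-x^*$ and $D_t=\nabla^2F(u)-\nabla^2F(x^*+t\zeta)$. Then, for every $\xi\in X$,*

$$Z_u(x^*+\xi)=\int_0^1D_t(\zeta,\xi-t\zeta)\,dt-\tfrac12D_0(\xi,\xi),\tag{3.4}$$

*and*

$$M\|\nabla^jZ_u(x^*+\xi)\|\le\Phi_r^{(j)}(\|\xi\|)\qquad(j=0,1,2).\tag{3.5}$$

*Proof.* Both sides of (3.4) are polynomials of degree at most two in $\xi$. Taylor's formula with integral remainder gives

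$$\begin{aligned}
Z_u(x^*)&=F(x^*)-P_u(x^*)=-\int_0^1t\,D_t(\zeta,\zeta)\,dt,\\
\nabla Z_u(x^*)&=\nabla F(x^*)-\nabla F(u)+\nabla^2F(u)\zeta=\int_0^1D_t(\zeta,\cdot)\,dt.
\end{aligned}$$

Also $\nabla^2Z_u=-D_0$, and (3.4) follows. By (H3) and (H4), $\|D_t\|\le w(r,t)$ and $\|D_0\|\le\omega_0(r)$. This yields (3.5). ∎

*Proof of Theorem 3.1.* (a) Since $x^*\in S(x^*)$, we may assume $r=\|u-x^*\|>0$. We have $\varphi(r)\le\varphi(\delta)$, so every $\tau$ slightly larger than $\varphi(r)$ satisfies $\Phi_r(\tau)<\tau\le\min\{a,Mb\}$. Lemma 2.2, with $p=x^*$, $q=0$, $Z=Z_u$ and $\Phi=\Phi_r$, gives (3.2).

We can therefore choose the iterates one after another so that (3.3) holds. They remain in the ball and converge to $x^*$, because

$$\|x_{n+1}-x^*\|\le\frac{\lambda\varphi(\delta)}{\delta}\,\|x_n-x^*\|.$$

The set $S(u)$ is closed, so the distance in (3.2) is attained when $\dim X<\infty$.

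(b) For any $r>0$ define

$$g_r(x)=\max\{\omega_0(r)-\omega(|x-r|),\ -\omega_0(|x|)\}\qquad(x\in\mathbb R).\tag{3.6}$$

Moduli are subadditive and $\omega_0\le\omega$. Hence

$$|g_r(x)-g_r(y)|\le\omega(|x-y|),\qquad|g_r(x)|\le\omega_0(|x|).$$

Let $F(0)=0$, $F'(0)=1/M$ and $F''=g_r$. Then $Q(x)=x/M$, and we have a scalar equation. Since $g_r(r)=\omega_0(r)$ and $g_r(r)-g_r(tr)=w(r,t)$, formula (3.4) becomes

$$MZ_r(x)=-\Phi_r(-x).\tag{3.7}$$

Consequently $S(r)=\{-s:\ s\in\mathbb R,\ \Phi_r(s)=s\}$. For $r<R$ this proves (b).

(c) Let $\delta>R$. Then $\Phi_\delta(s)>s$ on $[0,\delta]$, since otherwise (2.5) would place every $r<\delta$ in the set in (2.4). If $B(\delta)\le1$, the same inequality holds for $s<0$, and we use the equation above with $x_0=r=\delta$. If $B(\delta)>1$, continuity gives $r<\delta$ with $B(r)=1$. Then $\Phi_r$ has no real fixed point, so $S(r)=\emptyset$ and we take $x_0=r$. ∎

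In the Hölder case everything is explicit.

**Corollary 3.3.** *Let $\omega_0(t)=K_0t^\alpha$ and $\omega(t)=Kt^\alpha$, where $0<\alpha\le1$, $0<K_0<\infty$ and $K_0\le K\le\infty$. Put*

$$k_j=\int_0^1t^j\min\{K(1-t)^\alpha,\ K_0(1+t^\alpha)\}\,dt\qquad(j=0,1).$$

*Then*

$$R=(M\gamma)^{-1/(1+\alpha)},\qquad
\gamma=\begin{cases}k_0+\sqrt{2k_1K_0}&\text{if }2k_1\le K_0,\\ k_0+k_1+K_0/2&\text{if }2k_1>K_0.\end{cases}\tag{3.8}$$

(a) *Under the hypotheses of Theorem 3.1(a), the sequence can be chosen to satisfy (1.3) for any given*

$$c>c(\delta)=\frac{2Mk_1}{1-Mk_0\delta^{1+\alpha}+\sqrt{(1-Mk_0\delta^{1+\alpha})^2-2M^2k_1K_0\delta^{2+2\alpha}}}.$$

*In particular, every $c>Mk_1$ is admissible for small $\delta$.*

(b) *Theorem 3.1(c) also holds for $K=\infty$. If $2k_1\le K_0$, as happens when $K_0=K$, then for every $r$ slightly larger than $R$ there is a scalar equation with $S(r)=\emptyset$.*

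(c) *If $c<Mk_1$, there is a scalar equation with starting points arbitrarily close to $x^*$ from which no first iterate satisfies (1.3).*

*Proof.* We have

$$\frac{\Phi_r(\sigma r)}{\sigma r}=Mr^{1+\alpha}\Big(\frac{k_1}{\sigma}+k_0+\frac{K_0\sigma}{2}\Big).$$

The minimum of the last factor over $0<\sigma\le1$ is $\gamma$, which proves (3.8). The function $c(r)=\varphi(r)/r^{2+\alpha}$ is increasing, so (a) follows from (3.3) with $\lambda$ close to $1$.

As $K\to\infty$, the numbers $k_0,k_1,\gamma$ tend to their values for $K=\infty$. Thus we may assume $K<\infty$ in (b) and (c), and the first claim of (b) follows. If $2k_1\le K_0$ and $r$ is slightly larger than $R$, then

$$B(r)<1<B(r)+\sqrt{2A(r)C(r)}.$$

So $\Phi_r$ has no real fixed point, and (3.7) gives $S(r)=\emptyset$.

For (c), let $r_j=2^{-j^2}$ and $g=\sup_jg_{r_j}$. This function satisfies the same two bounds as each $g_r$. Hence $F(0)=0$, $F'(0)=1/M$, $F''=g$ defines a scalar equation. By homogeneity,

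$$r_j^{-\alpha}g(r_jt)=\sup_i g_{r_i/r_j}(t).$$

Fix $t\in[0,1]$. As $\rho\to0$ we have $g_\rho(t)\to-K_0t^\alpha\le g_1(t)$. The same limit holds as $\rho\to\infty$ if $K>K_0$. If $K=K_0$, concavity gives $g_\rho(t)\le g_1(t)$ for all $\rho\ge1$. Since $r_{j+1}/r_j\to0$, we conclude that $r_j^{-\alpha}g(r_jt)\to g_1(t)$.

By (3.4) and dominated convergence, $|Z_{r_j}(0)|/r_j^{2+\alpha}\to k_1$. If $x\in S(r_j)$ and $|x|\le cr_j^{2+\alpha}$, then $x=MZ_{r_j}(x)$, and (3.5) gives

$$M|Z_{r_j}(0)|\le|x|\big(1+B(r_j)+\tfrac12C(r_j)|x|\big)\le(c+o(1))\,r_j^{2+\alpha}.$$

This is impossible for large $j$. ∎

**Remark 3.4.** We have $Mk_1\le c_0$, with strict inequality if $K_0<K$. Even for $K=\infty$, the constant is finite and equals $MK_0\big(\frac12+\frac1{2+\alpha}\big)$.

Let us check that Theorem 3.1 contains [1, Theorem 3.1] together with its radius. The proof given there covers $c>c_0$ and balls $U(x^*,\delta)\subset V$ with

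$$\delta<\delta_0=\min\Big\{a,\ \Big[\frac{b(1+\alpha)(2+\alpha)}{K_0+2^{2+\alpha}K}\Big]^{\frac1{2+\alpha}},\ \frac1{c_0}-\frac1c,\ c^{-\frac1{1+\alpha}}\Big\}.$$

Under its hypotheses we may take $\omega(t)=Kt^\alpha$ and $\omega_0(t)=\min\{K_0t^\alpha,2\overline L\}$. Condition (2.7) reads $5M\overline L\le c_0$. For $0<r<\delta_0$ and $s=cr^{2+\alpha}<r$ we obtain

$$\Phi_r(s)\le c_0r^{2+\alpha}+5M\overline L\,rs\le(c_0/c+c_0r)s<s.$$

Thus $R\ge\delta_0$, and $\varphi(r)\le(c_0/c+c_0\delta)\,cr^{2+\alpha}$ for $r\le\delta$. So (3.3) implies (1.3) when $\lambda$ is close to $1$. Finally (3.1) holds, because $\varphi(\delta)<\delta<a$ and, since $3+3\alpha\le2^{2+\alpha}$,

$$\varphi(\delta)\le\Phi_\delta(\delta)\le M\delta^{2+\alpha}\,\frac{K_0+(3+3\alpha)K}{(1+\alpha)(2+\alpha)}<Mb.$$

Two examples show the size of the gain.

**Example 3.5.** Take $F(x)=e^x-x$ on $V=(-1,1)$, as in [1, Example 3.6], and $G(x)=x-1+N_{[0,\infty)}(x)$, where $N$ denotes the normal cone. Then $x^*=0$ and $Q^{-1}(y)=\sqrt{1+2\max\{y,0\}}-1$. We have $M=\alpha=1$, $a=b=\infty$, $K=e$ and $K_0=e-1$. Corollary 3.3 gives

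$$R\approx0.635,\qquad Mk_1\approx0.445.$$

For every choice of $V$ we have $\overline L\ge1$. Hence (2.7) forces $\delta_0<0.2$ and $c_0\ge5$ in [1].

**Example 3.6.** Let $G\equiv\{0\}$, $F(0)=F''(0)=0$, $F'(0)=1$, and $F''(x)=x\sin(e^{1/|x|})$ for $x\ne0$. Then $F''$ satisfies no Hölder condition near $0$, so [1] does not apply. With $M=K_0=\alpha=1$ and $K=\infty$, we obtain cubic convergence with $R=\sqrt{6/17}$ and $Mk_1=5/6$.

## 4. Local convergence analysis of selection rules

Fix $M,K\in(0,\infty)$ and $\alpha\in(0,1]$. Let $\mathcal C$ be the class of triples $(F,G,x^*)$, in arbitrary real Banach spaces, that satisfy (H1)–(H4) with $V=X$, $a=b=\infty$ and $\omega_0(t)=\omega(t)=Kt^\alpha$. Put

$$\psi(t)=\frac{MKt^{2+\alpha}}{(1+\alpha)(2+\alpha)}.$$

Then $A=\psi$, $B=\psi'$ and $C=\psi''$, and (3.8) gives

$$\psi'(R)=\Big(1+\sqrt{2(1+\alpha)/(2+\alpha)}\Big)^{-1}<\tfrac12.\tag{4.1}$$

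By Taylor's formula,

$$M\|\nabla^j(F-P_u)(x)\|\le\psi^{(j)}(\|x-u\|)\qquad(j=0,1,2).\tag{4.2}$$

Since $G$ has closed graph, the limit of any convergent sequence (1.2) solves (1.1). It may differ from $x^*$.

A *selection rule* chooses $x_{n+1}\in S(x_n)$, whenever this set is nonempty, as a function of the spaces, of $G$, and of the history $(x_0,P_{x_0}),\dots,(x_n,P_{x_n})$. It *succeeds at $\delta$* if it produces an infinite convergent sequence for every triple in $\mathcal C$ and every $x_0\in U(x^*,\delta)$. The rule may depend on $M,K,\alpha,\delta$, and its computational cost is not restricted.

Write $d_n=\|x_{n+1}-x_n\|$. For $\lambda>1$, a step is *$\lambda$-shortest* if $d_n\le\lambda\operatorname{dist}(x_n,S(x_n))$. Such a step exists whenever $S(x_n)\ne\emptyset$. Steps of this kind were used for a Gauss–Newton-type method in [10]. We define two radii:

- $R_1$ is the supremum of those $\delta$ for which, for some $\lambda>1$, every choice of $\lambda$-shortest steps succeeds at $\delta$;
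- $R_2$ is the supremum of those $\delta$ at which some selection rule succeeds.

Rescaling the norms of $X$ and $Y$ shows that $R$, $R_1$ and $R_2$ are proportional to $(MK)^{-1/(1+\alpha)}$. For $\alpha=1$ we use the *normalization* $M=1$, $K=6$. Then

$$\psi(t)=t^3,\qquad\Phi_r(s)=(r+s)^3-s^3,\qquad\varphi(r)=\frac{2r^3}{1-3r^2+\sqrt{1-6r^2-3r^4}},$$

and $R=(2/\sqrt3-1)^{1/2}\approx0.3933$.

In this normalization put $m(r)=2r+\varphi(r)$. This increasing function reaches $1/\sqrt3$ at some $\hat r<R$. On $(0,\hat r]$, the function

$$E(r)=(r+\varphi(r))^3+m(r)-m(r)^3$$

increases strictly from $0$ to a value above $2/(3\sqrt3)$. We define $\rho_1\in(0,\hat r)$ and $\rho_2>0$ by

$$E(\rho_1)=\frac2{3\sqrt3},\qquad27\rho_2^6+54\rho_2^4+9\rho_2^2=1.\tag{4.3}$$

Numerically, $\rho_1\approx0.2328$ and $\rho_2\approx0.2749$. The substitution $y=2+3\rho_2^2$ turns the second equation into $y^3-9y+9=0$, whence $y=2\sqrt3\cos(5\pi/18)$.

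**Theorem 4.1.** *For the class $\mathcal C$ and every $\alpha\in(0,1]$,*

$$R/3\le R_1\le R_2<R.\tag{4.4}$$

*If $\alpha=1$, then*

$$R_1=\rho_1\sqrt{\frac6{MK}},\qquad R_2=\sqrt{\frac{4\sqrt3\cos(5\pi/18)-4}{MK}},\qquad R=\sqrt{\frac{4\sqrt3-6}{MK}}.\tag{4.5}$$

*The rules that establish the lower bounds for $R_1$ and $R_2$ converge with Q-order at least $2+\alpha$.*

We need two propositions. In both, $(F,G,x^*)\in\mathcal C$, the map $W$ is a continuous polynomial of degree at most two such that $(W+G)^{-1}$ is $M$-Lipschitz, and $f=F-W$.

**Proposition 4.2.** *Let $v\in S(u)$ and $\Phi(h)=\eta+\beta h+\frac12\mu h^2$, where*

$$\eta\ge\psi(\|v-u\|),\qquad\beta\ge M\|\nabla f(v)\|,\qquad\mu\ge M\|\nabla^2f(v)\|.$$

*If $\Phi(\tau)<\tau$ for some $\tau>0$, then $\operatorname{dist}(v,S(v))$ is at most the least nonnegative fixed point of $\Phi$.*

*Proof.* Apply Lemma 2.2 to $W+G$, with $p=v$, $q=W(v)-P_u(v)$ and $Z=W-P_v$. Its hypotheses follow from (4.2) and the identities

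$$Z(v)-q=P_u(v)-F(v),\qquad\nabla Z(x)=-\nabla f(v)-\nabla^2f(v)(x-v).\qquad∎$$

The second proposition is of Kantorovich type. The idea of deriving a local radius from such a result goes back to Rall [9].

**Proposition 4.3.** *Let $\alpha=1$, $M=1$, $K=6$ and $x_1\in S(x_0)$. Let $\Psi$ be a monic cubic polynomial with*

$$\Psi(0)\ge d_0^3,\qquad\Psi'(0)\ge\|\nabla f(x_1)\|,\qquad\Psi''(0)\ge\|\nabla^2f(x_1)\|.$$

*Suppose that $\lambda\Psi(\bar\tau)<\bar\tau$ for some $\lambda>1$ and $\bar\tau>0$. Then every continuation from $x_1$ by $\lambda$-shortest steps goes on indefinitely, with $\sum_{n\ge1}d_n\le\bar\tau$ and $d_n=O(d_{n-1}^3)$.*

*Proof.* By convexity, $\lambda\Psi'<1$ at the least nonnegative fixed point of $\lambda\Psi$. Decreasing $\bar\tau$ toward that point, we may assume $\Psi'(\bar\tau)<1$.

We construct $0=\tau_1\le\tau_2\le\dots<\bar\tau$ such that

$$d_1+\dots+d_{n-1}\le\tau_n,\qquad d_{n-1}^3\le\Psi(\tau_n)-\tau_n/\lambda.\tag{4.6}$$

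This holds for $n=1$. Assume it for $n$. Since $\nabla^2f$ is $6$-Lipschitz, we have $\|\nabla f(x_n)\|\le\Psi'(\tau_n)$ and $\|\nabla^2f(x_n)\|\le\Psi''(\tau_n)$. Put

$$\Phi(h)=d_{n-1}^3+\Psi'(\tau_n)h+\tfrac12\Psi''(\tau_n)h^2,\qquad\widehat\Phi(h)=\Psi(\tau_n+h)-h^3-\tau_n/\lambda.$$

By (4.6), $\widehat\Phi-\Phi$ is a nonnegative constant. Moreover $\lambda\widehat\Phi(\bar\tau-\tau_n)<\bar\tau-\tau_n$, so $\lambda\widehat\Phi$ has a fixed point $h_n\in[0,\bar\tau-\tau_n)$.

Because $\Phi(h_n/\lambda)\le\widehat\Phi(h_n)=h_n/\lambda$, the least nonnegative fixed point $s$ of $\Phi$ is at most $h_n/\lambda$. Proposition 4.2, with $\tau=\bar\tau-\tau_n$, shows that $S(x_n)\ne\emptyset$ and $d_n\le\lambda s\le h_n$.

Set $\tau_{n+1}=\tau_n+h_n$. The equation for $h_n$ reads $h_n^3=\Psi(\tau_{n+1})-\tau_{n+1}/\lambda$, so (4.6) holds for $n+1$.

Finally, $s=\Phi(s)\le d_{n-1}^3+\Psi'(\bar\tau)s$ gives $d_n\le\lambda d_{n-1}^3/(1-\Psi'(\bar\tau))$. ∎

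*Proof of Theorem 4.1.* Clearly $R_1\le R_2$, and the value of $R$ comes from (3.8). In Steps 1–3 we obtain $d_n\to0$ and $d_n=O(d_{n-1}^{2+\alpha})$. The limit $\bar x$ then satisfies $d_n/2\le\|x_n-\bar x\|\le2d_n$ for large $n$, which gives the stated order.

Steps 3 and 4 use two standard ideas of information-based complexity [12]: acting on a problem that is consistent with the data, and exhibiting two problems with the same data.

**Step 1: $R_1\ge R/3$.** Rescale so that $M=R=1$. By (4.1),

$$\psi(t)\le t^2/4,\qquad\psi'(t)\le t/2,\qquad\psi''(t)\le1\qquad(0\le t\le1).$$

Let $\|x_0-x^*\|\le1/3$ and $\lambda=10/9$. Since $\Phi_{1/3}(1/24)\le41/1152<1/24$, estimate (3.2) gives $d_0\le\lambda(1/3+1/24)=5/12$.

Suppose that $d_j\le\frac5{12}3^{-j}$ for $j<n$. Then $\|x_n-x^*\|<23/24$. If $d_{n-1}=0$, then $x_n\in S(x_n)$ and the sequence is stationary. Otherwise put

$$\eta=\psi(d_{n-1})\le\tfrac{25}{576},\qquad\Phi(h)=\eta+\tfrac12h+\tfrac12h^2,\qquad\tau=\tfrac{12}5\eta.$$

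Then $\Phi(\tau)\le(\frac{11}5+\frac18)\eta<\tau$. By (4.2), Proposition 4.2 applies with $W=P_{x^*}$. It yields

$$d_n\le\lambda\tau=\tfrac83\psi(d_{n-1})\le\tfrac23d_{n-1}^2\le\tfrac13d_{n-1},$$

which completes the induction.

**Step 2: $R_1\ge\rho_1$ in the normalized case.** Let $\delta<\rho_1$ and $x_0\in U(x^*,\delta)$. By (3.2), a $\lambda$-shortest first step satisfies

$$d_0\le h_\lambda:=\lambda(\delta+\varphi(\delta)),\qquad\|x_1-x^*\|\le m_\lambda:=\delta+h_\lambda.$$

Take

$$W=P_{x^*},\qquad\Psi(\tau)=h_\lambda^3+(m_\lambda+\tau)^3-m_\lambda^3,\qquad\bar\tau=1/\sqrt3-m_\lambda.$$

By (4.2), $\Psi$ satisfies the three bounds of Proposition 4.3. For $\lambda=1$ we have $\bar\tau>0$ and $\Psi(\bar\tau)-\bar\tau=E(\delta)-2/(3\sqrt3)<0$. Hence that proposition applies for some $\lambda>1$ that depends only on $\delta$.

**Step 3: $R_2\ge\rho_2$ in the normalized case.** Consider

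$$\chi_r(x)=x^3-(1+6r^2)x+2r+6r^3.$$

Its minimum over $x\ge0$ is attained at $x=(1/3+2r^2)^{1/2}$ and has the sign of

$$27(2r+6r^3)^2-4(1+6r^2)^3=4(27r^6+54r^4+9r^2-1).\tag{4.7}$$

Let $\delta<\rho_2$ and $\Theta(t)=(\delta+t)^3+\Phi_\delta(t)$. Expanding gives $\Theta(t)-t=\chi_\delta(2\delta+t)$. Thus $\bar t=(1/3+2\delta^2)^{1/2}-2\delta>0$ satisfies $\Theta(\bar t)<\bar t$, and in particular $\varphi(\delta)<\bar t$. Since $\varphi(\delta)$ is a fixed point of $\Phi_\delta$, we can fix $s\in(\varphi(\delta),\bar t)$ and $\lambda>1$ with

$$\lambda\big(\Theta(\bar t)-\Phi_\delta(s)\big)<\bar t-s.\tag{4.8}$$

The rule is as follows. Given $G$, $x_0$ and $P_{x_0}$, choose any $(\widetilde F,G,z)\in\mathcal C$ with $\|z-x_0\|\le\delta$ whose Taylor polynomial at $x_0$ is $P_{x_0}$. Such a triple exists, since the true problem is one. By (3.2) for this triple, we can choose $x_1\in S(x_0)$ with $\|x_1-z\|\le s$. From then on, take $\lambda$-shortest steps.

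Let $W$ be the Taylor polynomial of $\widetilde F$ at $z$. Then $(W+G)^{-1}$ is $1$-Lipschitz, and

$$f=(F-P_{x_0})-(W-P_{x_0}).$$

We have $d_0\le\delta+s$. Applying (4.2) to the first term, and (3.5) for the triple $(\widetilde F,G,z)$ to the second, we get

$$\|\nabla f(x_1)\|\le\Theta'(s),\qquad\|\nabla^2f(x_1)\|\le\Theta''(s).$$

The cubic $\Psi(\tau)=\Theta(s+\tau)-\Phi_\delta(s)$ is monic, and $\Psi(0)=(\delta+s)^3$. By (4.8), Proposition 4.3 applies with $\bar\tau=\bar t-s$. So the rule succeeds at $\delta$.

**Step 4: two problems with the same data.** Let $\alpha$ be arbitrary, $M=1$, $0<r<R$ and $X=Y=\mathbb R$. Define $F$ by $F(0)=F'(0)=0$ and

$$F''(x)=\begin{cases}0,&x\le0,\\ K\big(r^\alpha-(r-x)^\alpha\big),&0\le x\le r,\\ Kx^\alpha,&x\ge r.\end{cases}$$

This function is $\alpha$-Hölder with constant $K$. The only case to check is $0\le y\le r\le x$, where concavity gives $x^\alpha-r^\alpha\le(x-y)^\alpha-(r-y)^\alpha$. Let

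$$G(x)=\{x,\ \kappa-\nu x\},\qquad\kappa>0,\quad\nu\ge1.\tag{4.9}$$

Then $Q^{-1}(y)=\{y,(\kappa-y)/\nu\}$ is $1$-Lipschitz, so $(F,G,0)\in\mathcal C$.

On $[0,r]$ we have $F''=g_r$, so (3.7) gives $P_r(x)=\Phi_r(-x)$. Hence the polynomial $H(x)=x+P_r(x)$ has two negative zeros, the larger of which is $-\varphi(r)$. Now choose

$$\nu=1+2\alpha B(r),\qquad\kappa=2r(1+\alpha B(r)).\tag{4.10}$$

Using $rC(r)=(1+\alpha)B(r)$, we find

$$P_r(x)+G(x)=\{H(x),\ H(2r-x)\}.\tag{4.11}$$

Let $\widetilde F(x)=P_r(x)+(F-P_r)(2r-x)$, and denote its Taylor polynomials by $\widetilde P_u$. Then $\widetilde P_r=P_r$, and by (4.11),

$$(\widetilde P_u+G)(x)=(P_{2r-u}+G)(2r-x).$$

So $(\widetilde F,G,2r)\in\mathcal C$, and its sequences (1.2) are the reflections about $r$ of those for $(F,G,0)$.

Started at $x_0=r$, any rule selects the same $x_1$ for both problems. By (4.11), either $x_1>2r$ or $x_1<0$. In the first case we test the rule on $F$, and in the second on $\widetilde F$. We conclude:

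$(*)$ *If no convergent sequence (1.2) for $(F,G,0)$ passes through a point $v>2r$, then $R_2\le r$.*

**Step 5: $R_2<R$.** Keep (4.10). For $v>2r$ and all $x$,

$$P_v(x)-P_r(x)=\frac12\int_r^vF'''(t)(x-t)^2\,dt\ge\frac{K\alpha(2r)^{\alpha-1}r^3}{24}.$$

On the other hand, (3.8) gives $B(R)+\sqrt{2A(R)C(R)}=1$. Therefore

$$\min H=A(r)-\frac{(1-B(r))^2}{2C(r)}\longrightarrow0\qquad\text{as }r\uparrow R.$$

For $r$ close to $R$, it follows from (4.11) that both elements of $P_v(x)+G(x)$ are positive for all $x$. Thus $S(v)=\emptyset$ for every $v>2r$, and $(*)$ gives $R_2<R$. This proves (4.4).

**Step 6: the upper bounds in the normalized case.** Here $F(x)=\max\{x,0\}^3$. Let $G$ be as in (4.9), and suppose that

$$x^3-\nu x+\kappa>0\qquad\text{for all }x\ge0.\tag{4.12}$$

We claim that no convergent sequence (1.2) passes through a point $u>R$. For such $u$, the quadratic $x+P_u(x)$ has discriminant $1-6u^2-3u^4<0$. For $x\le u$ we have

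$$P_u(x)+\kappa-\nu x\ge F(x)+\kappa-\nu x>0.$$

Hence $S(u)\subset(u,\infty)$, and the sequence increases from $u$ on. Its limit would be a positive solution of (1.1), and by (4.12) there is none. This proves the claim.

Let $\rho_2<r<R$ and use (4.10). The polynomial in (4.12) is then $\chi_r$, which is positive on $[0,\infty)$ by (4.7). Since $2r>R$, the claim and $(*)$ give $R_2\le r$. Together with Step 3, this shows $R_2=\rho_2$.

Finally, let $\rho_1<r<\hat r$ and $\nu=1$. Since $E(r)>2/(3\sqrt3)$, we can choose $v\in(2r,m(r))$ such that

$$\kappa:=v-P_r(v)=(v-r)^3+v-v^3>\frac2{3\sqrt3}.$$

Then (4.12) holds. The point $v$ is a zero of the convex quadratic $P_r(x)+\kappa-x$, and it is the smaller zero because $P_r'(v)\le3v^2<1$. The zeros of $H$ lie at distance at least $r+\varphi(r)>v-r$ from $r$.

So the shortest step from $x_0=r$ leads to $v>2\rho_1>R$, and by the claim no continuation converges. Together with Step 2, this shows $R_1=\rho_1$. Undoing the normalization gives (4.5). ∎

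**Remark 4.4.** The convergence of shortest steps in Steps 1 and 2 needs only local hypotheses. Define $T$ by $\psi'(T)=1$. It is enough to assume (H1)–(H4), with $\omega_0(t)=\omega(t)=Kt^\alpha$, and

$$U(x^*,T)\subset V,\qquad\min\{a,Mb\}\ge T.$$

Indeed, (3.1) then holds for the first step. For the later steps put $\ell_n=\|x_0-x^*\|+d_0+\dots+d_{n-1}$. Each application of Lemma 2.2 at $p=x_n$ has $\|p-x^*\|\le\ell_n$ and $\ell_n+\tau\le T$. By (4.2),

$$M\|q\|\le\psi(\|x_n-x^*\|)+\psi(d_{n-1})\le2\psi(\ell_n)\le\ell_n,$$

so (2.2) is satisfied. Since $T$ can be made small by increasing $K$, shortest steps converge locally with order $2+\alpha$ under the hypotheses of [1].
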